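\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\V}{\mathcal V}

\title{How many averagers does a network of copiers need for accurate consensus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus value of the averager-copier model is studied. This value is random, and its mean is the value that a network of averagers alone would compute. It is shown that on every ergodic network of $n$ agents, $O(\epsilon^{-1}\log n)$ suitably placed averagers reduce its variance to at most $\epsilon$ times that of the pure copier model, for all initial opinions at once. The number required is also determined up to constant factors for every vertex-transitive ergodic network. For $n^{-1/2}\le\epsilon\le1/2$ and lazy nearest-neighbor weights, it is of order $\epsilon^{-1}\log n$ on the ring, $\epsilon^{-1}\log\log n$ on the two-dimensional torus, and $\epsilon^{-1}$ on tori of any fixed higher dimension.
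\end{abstract}

\section{Introduction}

Averaging and copying both bring a network to agreement, but the agreements differ in quality. Agents that average converge to a fixed weighted mean of their initial opinions \cite{degroot}. Independent errors in those opinions then cancel, provided that no agent carries much weight \cite{golub}. Agents that copy a random neighbor, as in the voter model \cite{holley}, converge to the initial opinion of one random agent, and nothing cancels.

Xue and Roy \cite{xue} introduced a hybrid model in which averagers and copiers share a network. They proved that consensus is reached when the network is ergodic, and compared the convergence rates of different mixtures of agents. Their model raises a further question: how many agents must average for the network to agree on nearly the right value?

In this paper, a logarithmic number is shown to be enough. On any ergodic network, with arbitrary directed weights, $32(1+2\ln n)/\epsilon$ well-placed averagers reduce the variance of the consensus value by the factor $\epsilon$ (Theorem \ref{th:upper}). No assumption on degrees or mixing is needed. The logarithm cannot be removed: on the ring, $o(\log n)$ averagers leave the worst-case variance ratio at $1-o(1)$, wherever they are placed. Matching upper and lower bounds are obtained for all vertex-transitive ergodic networks (Theorem \ref{th:trans}), and are evaluated for tori (Theorem \ref{th:tori}).

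The analysis rests on two facts about the matrix that records where two random walks first meet. This matrix is the resolvent of a Markov generator, so that placing averagers becomes a hitting-time problem (Theorem \ref{th:rep}). Also, its trace never exceeds $1+2\ln n$ (Theorem \ref{th:trace}).

Several earlier studies are related. The variance of a random consensus value can be expressed through the dominant eigenvector of an $n^2\times n^2$ matrix \cite{tahbaz}. Frasca and Hendrickx \cite{frasca} obtained topology-free bounds of order $1/n$ for randomized averaging. Their explicit bounds require a doubly stochastic mean update, and require every agent to keep a positive weight on its own opinion at every step, which a copier does not do.

The closest results concern noise sensitivity (Remark 3 gives the connection). Amir, Angel, Baldasso and Peretz \cite{amir} considered voter models with symmetric rates and i.i.d.\ initial opinions. They showed that resampling a fraction $\eta$ of \emph{every} agent's updates leaves a correlation of $1/(1+(n-1)\eta)$ in the outcome, on any connected graph. Their proof uses an explicit reversible measure for a pair of walks. Here the perturbation is confined to a few fixed agents, the network need not be symmetric, and the answer depends on the graph. In one dimension, Ellis and Feldheim \cite[Lemma 4.2]{ellis} showed that perturbing the Brownian web near one spatial point has a logarithmically small effect. This is a continuum precursor of our ring lower bound for a single averager. We know of no earlier bound on the number of averagers that suffices.

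\section{Averager Placement: Formulation}

A network with agents $[n]=\{1,\dots,n\}$, $n\ge2$, is considered. Its \emph{network matrix} $G=[g_{ij}]$ is row-stochastic, and is assumed throughout to be ergodic (irreducible and aperiodic). The stationary distribution is denoted by $\pi$. The network is \emph{reversible} if $\pi_ig_{ij}=\pi_jg_{ji}$ for all $i,j$. It is \emph{vertex-transitive} if the permutations of $[n]$ that preserve $G$ act transitively. We write $\mathbf e_i$ for the unit vectors, $\one$ for the all-ones vector, and $\one_U$ for the indicator of a set $U$.

The opinion vector $\x[k]$ starts at $\x[0]=\x\in[0,1]^n$. A set $A\subseteq[n]$ is chosen, and the agents update as in \cite{xue}:

1) Each \emph{averager} $i\in A$ sets $x_i[k+1]=\sum_jg_{ij}x_j[k]$.

2) Each \emph{copier} $i\notin A$ selects an agent $j$ with probability $g_{ij}$, independently of all other selections, and sets $x_i[k+1]=x_j[k]$.

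Thus $\x[k+1]=W_k\x[k]$, where the $W_k$ are i.i.d.\ stochastic matrices with independent rows and mean $G$. By \cite[Theorem 1]{xue}, all differences $x_i[k]-x_j[k]$ tend to zero in mean square. The largest and smallest opinions are monotone in $k$, so the opinions have a common limit almost surely. By linearity, this \emph{consensus value} is $w^T\x$ for a random probability vector $w$. Separating the first update gives
\begin{equation}\label{eq:fix}
w^T=\widetilde w^TW_0,
\end{equation}
where $\widetilde w$ has the law of $w$ and is independent of $W_0$. Hence $E(w)=\pi$ for every $A$.

If all agents average, then $w=\pi$. If all agents copy, then $w=\mathbf e_i$ with probability $\pi_i$, and the consensus value has variance
\[
\Var_\pi(\x)=\sum_i\pi_i(x_i-\pi^T\x)^2 .
\]
Accuracy is measured against this baseline.

\begin{definition}
The \emph{variance ratio} of $A$ and the \emph{required number of averagers} are
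\[
\V(A)=\sup_{\x\text{ nonconstant}}\frac{E\big((w^T\x-\pi^T\x)^2\big)}{\Var_\pi(\x)},
\qquad
m^*(\epsilon)=\min\{|A|:\V(A)\le\epsilon\}.
\]
\end{definition}

The model of \cite{xue} also allows \emph{voters}, which randomly round a weighted average to $0$ or $1$ without bias. They are excluded here because one voter forces a binary consensus value \cite[Remark 2]{xue}. The variance is then $\pi^T\x(1-\pi^T\x)\ge\Var_\pi(\x)$, however many agents average.

\section{Statistical Analysis of the Consensus Value}

The variance ratio is first reduced to $n$ second moments. Define
\[
r_A(i)=E(w_i^2)/\pi_i\quad(i\notin A),\qquad r_A(i)=0\quad(i\in A).
\]

\begin{lemma}\label{lem:var}
For every $A$, $\V(A)\le\max_ir_A(i)$. If the network is vertex-transitive, then also $\V(A)\ge\frac1n\sum_ir_A(i)$.
\end{lemma}

\begin{IEEEproof}
Let $\Psi(\x)=\Var(w^T\x)$ and $c_i(\x)=\sum_jg_{ij}x_j^2-(G\x)_i^2\ge0$. By (\ref{eq:fix}), given $\widetilde w$, the variable $w^T\x$ has mean $\widetilde w^TG\x$ and variance $\sum_{i\notin A}\widetilde w_i^2c_i(\x)$. Therefore
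\[
\Psi(\x)=\Psi(G\x)+\sum_i\pi_ir_A(i)c_i(\x).
\]
Since $G^k\x$ tends to a constant vector, $\Psi(G^k\x)\to0$. With $C_i(\x)=\sum_{k\ge0}c_i(G^k\x)$, we obtain
\begin{equation}\label{eq:var}
\Psi(\x)=\sum_i\pi_ir_A(i)C_i(\x),\qquad \Var_\pi(\x)=\sum_i\pi_iC_i(\x).
\end{equation}
The second identity holds because $\sum_i\pi_ic_i(\x)=\Var_\pi(\x)-\Var_\pi(G\x)$. The upper bound follows.

For a vertex-transitive network, $\pi_i\sum_aC_i(\mathbf e_a)$ does not depend on $i$. Then (\ref{eq:var}) gives $\sum_a\Psi(\mathbf e_a)=\big(\frac1n\sum_ir_A(i)\big)\sum_a\Var_\pi(\mathbf e_a)$, which proves the lower bound.
\end{IEEEproof}

The vectors $r_A$, for all $2^n$ placements, are governed by one $n\times n$ matrix. Let $\widehat G$ be the time reversal of $G$, with entries $\widehat g_{ij}=\pi_jg_{ji}/\pi_i$. Let $X$ and $Y$ be independent Markov chains with transition matrix $\widehat G$, and let $\tau=\min\{k\ge0:X_k=Y_k\}$. Ergodicity ensures that $\tau$ is almost surely finite.

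\begin{definition}
The \emph{meeting matrix} $Q$ is the stochastic matrix with entries $Q_{ij}=P(X_\tau=j)$, where $X_0=i$ and $Y_0$ has law $\pi$.
\end{definition}

\begin{theorem}\label{th:rep}
The matrix $Q$ is invertible, and $L=I-Q^{-1}$ is the generator of a continuous-time Markov chain $Z$ on $[n]$. If $T_A$ is the time at which $Z$ first hits $A$, then for every $A$ and $i$,
\begin{equation}\label{eq:rep}
r_A(i)=E_i\int_0^{T_A}e^{-t}\,dt .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Set $F(a,b)=E(w_aw_b)/(\pi_a\pi_b)$, except that $F(a,a)=0$ for $a\notin A$. Write $s_A(a)=F(a,a)$. For $i\ne j$, the expectation of $[W_0]_{ai}[W_0]_{bj}$ is zero if $a=b\notin A$, and is $g_{ai}g_{bj}$ otherwise. Hence (\ref{eq:fix}) gives
\[
F(i,j)=\sum_{a,b}\widehat g_{ia}\widehat g_{jb}F(a,b)\qquad(i\ne j).
\]
By optional stopping, $F(i,j)=E(s_A(X_\tau)\mid X_0=i,Y_0=j)$ for all $i,j$. Since the entries of $w$ sum to one, $\sum_j\pi_jF(i,j)=1-r_A(i)$. Thus
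\begin{equation}\label{eq:key}
r_A=Q(\one-s_A).
\end{equation}

Now apply (\ref{eq:key}) to the network whose only copier is $j$, so that $A=[n]\setminus\{j\}$. The left side is $r_A(j)\mathbf e_j$, with $r_A(j)>0$. Every unit vector therefore lies in the range of $Q$, and column $j$ of $Q^{-1}$ is $(\one-s_A)/r_A(j)$. For $a\neq j$ we have $s_A(a)=E(w_a^2)/E(w_a)^2\ge1$, so the off-diagonal entries of $Q^{-1}$ are nonpositive. Also $Q^{-1}\one=\one$. Hence $L$ is a generator.

For general $A$, (\ref{eq:key}) shows that $(I-L)r_A=1$ outside $A$, while $r_A=0$ on $A$. This system is strictly diagonally dominant, so it has one solution. First-step analysis shows that the right side of (\ref{eq:rep}) solves it.
\end{IEEEproof}

A good placement is thus a set that $Z$ hits quickly from every state. The size of such a set will be bounded through the resolvent and its scaled trace,
\[
R_q=(qI-L)^{-1},\qquad \Phi(q)=q\tr R_q\qquad(q\ge1).
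\]
Note that $R_1=Q$, and that $R_q=\int_0^\infty e^{-qt}e^{tL}dt$ decreases entrywise in $q$. The next theorem is the source of the logarithm.

\begin{theorem}\label{th:trace}
For every ergodic network, $\tr Q\le1+2\ln n$. If the network is also reversible, then $\tr R_q\le4\ln(1+n/q)$ for all $q\ge1$.
\end{theorem}

\begin{IEEEproof}
The plan is to write $Q$ in a basis of hitting probabilities, in which its $j$th diagonal entry is at most $2/j$.

\emph{The basis.} For $z\in S\subseteq[n]$, let $h_{S,z}(i)$ be the probability that a $\widehat G$-chain started at $i$ first visits $S$ at $z$, where time zero counts as a visit. Define $h^*_{S,z}$ in the same way for a $G$-chain. Then $\sum_{z\in S}\pi^T(h_{S,z}+h^*_{S,z})=2$. Starting from $S_n=[n]$, we can therefore choose $z_j\in S_j$ and set $S_{j-1}=S_j\setminus\{z_j\}$, for $j=n,\dots,1$, so that
\begin{equation}\label{eq:peel}
\pi^T\varphi_j+\pi^T\varphi_j^*\le 2/j,\qquad\text{where }\varphi_j=h_{S_j,z_j},\quad\varphi_j^*=h^*_{S_j,z_j}.
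\end{equation}
For $j\ge2$, let $\nu_j$ be the law of the point at which a $\widehat G$-chain started at $z_j$ first visits $S_{j-1}$. Put $\nu_1=0$ and $\ell_j=\mathbf e_{z_j}-\nu_j$.

We claim that $\ell_i^T\varphi_j=\delta_{ij}$. For $i\le j$, this holds because $\varphi_j$ vanishes on $S_{j-1}$ and equals one at $z_j$. For $i>j$ we have $S_j\subseteq S_{i-1}$, so the strong Markov property gives $\varphi_j(z_i)=\nu_i^T\varphi_j$. Consequently $Q$ is similar to the matrix $M$ with entries $M_{ij}=\ell_i^TQ\varphi_j$. Since $\varphi_1=\one$, the first column of $M$ is $\mathbf e_1$.

\emph{The diagonal entries.} Fix $j\ge2$, and drop the index from $z_j,\nu_j,\varphi_j,\varphi_j^*$. Start $X$ at $z$ and $Y$ from $\pi$. Let $\sigma$ be the time at which $X$ first visits $S_{j-1}$, and let $\tau'$ be the first meeting time at or after $\sigma$. The chain $Y$ is stationary and independent of $X$, so $(X_\sigma,Y_\sigma)$ has law $\nu\otimes\pi$. It follows that
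\[
M_{jj}=E\varphi(X_\tau)-E\varphi(X_{\tau'}).
\]
On the event $\tau\ge\sigma$ the two meeting times coincide. Since $\varphi\ge0$ and $X_\tau=Y_\tau$,
\begin{equation}\label{eq:swap}
M_{jj}\le E\big(\varphi(Y_\tau);\,\tau<\sigma\big)\le E\varphi(Y_{\tau\wedge\sigma}).
\end{equation}

Consider the drift $b=\widehat G\varphi-\varphi$. It vanishes outside $S_j$ and is nonnegative on $S_{j-1}$. At $z$ it equals $-p$, where $p>0$ is the probability that $X$ reaches $S_{j-1}$ before returning to $z$. As $\pi^Tb=0$, the positive part satisfies $\pi^Tb^+=\pi_zp$. Because $E(\sigma)<\infty$, optional stopping applies and gives
\begin{equation}\label{eq:drift}
E\varphi(Y_{\tau\wedge\sigma})\le\pi^T\varphi+E\sum_{k<\sigma}b^+(Y_k)=\pi^T\varphi+\pi_zp\,E(\sigma).
\end{equation}
The equality uses the stationarity of $Y$ and its independence from $\sigma$.

To compute $E(\sigma)$, let $K(a,i)$ be the expected number of visits to $i$ before $S_{j-1}$ is reached, for a $\widehat G$-chain started at $a$. Let $K^*$ be the same quantity for $G$. Reversing paths gives $\pi_zK(z,i)=\pi_iK^*(i,z)$. In particular $K^*(z,z)=K(z,z)=1/p$, and so $K^*(i,z)=\varphi^*(i)/p$. Summing over $i$ yields $\pi_zp\,E(\sigma)=\pi^T\varphi^*$. Together with (\ref{eq:peel})--(\ref{eq:drift}), this proves $M_{jj}\le2/j$. Hence
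\[
\tr Q\le1+\sum_{j=2}^n\frac2j\le1+2\ln n .
\]

\emph{The reversible case.} Now $\widehat G=G$, and the form $\mathcal E(h,f)=\sum_i\pi_ih_i((I-G)f)_i$ is symmetric and positive semidefinite. So is the corresponding form $\mathcal E_2$ for $G\otimes G$ and $\pi\otimes\pi$. Extend a vector $f$ to pairs by $\bar f(a,b)=E(f(X_\tau)\mid X_0=a,Y_0=b)$. The function $(I-G\otimes G)\bar f$ is supported on the diagonal, where $\bar h$ agrees with $h\otimes\one$. Therefore
\[
\mathcal E_2(\bar h,\bar f)=\mathcal E_2(h\otimes\one,\bar f)=\mathcal E(h,Qf).
\]
The vectors $\varphi_j$ are $\mathcal E$-orthogonal: for $i<j$, $(I-G)\varphi_i$ is supported on $S_i$, where $\varphi_j$ vanishes. Expanding $Q\varphi_j=\sum_iM_{ij}\varphi_i$, we find
\[
M_{ij}=\mathcal E_2(\bar\varphi_i,\bar\varphi_j)/\mathcal E(\varphi_i,\varphi_i)\qquad(i,j\ge2).
\]
This block of $M$ is thus diagonally similar to a symmetric positive semidefinite matrix $M'$ with the same diagonal.

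We have $R_q=\theta(Q)$, where $\theta(\lambda)=\lambda/(1+(q-1)\lambda)$ is increasing and concave on $[0,\infty)$. The spectral theorem and Jensen's inequality give $[\theta(M')]_{jj}\le\theta(M'_{jj})\le\theta(2/j)$. Hence
\[
\tr R_q\le\frac1q+\sum_{j=2}^n\frac2{j+2q-2}\le\frac1q+2\ln\Big(1+\frac nq\Big).
\]
The inequality $1/q\le2\ln(1+1/q)$ completes the proof.
\end{IEEEproof}

Two examples illustrate the analysis. For the complete network $G=\one\one^T/n$, the meeting matrix is $Q=\frac1nI+(1-\frac1n)G$, so $L=(n-1)(G-I)$. With $m$ averagers, (\ref{eq:rep}) gives $r_A(i)=n/(n+m(n-1))$ at each copier. One averager therefore roughly halves the variance, however large the network is. Next, take a star whose hub listens equally to all agents and whose leaves listen only to the hub. Here $\V(A)=0$ if the hub averages, and $\V(A)=1$ otherwise. A general upper bound must therefore allow the placement to be chosen.

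\section{Bounds on the Number of Averagers}

It remains to turn a bound on the trace into a small set that $Z$ hits quickly. Avena and Gaudilli\`ere \cite{avena} used spanning forests to construct a \emph{random} set of expected size $\Phi(q)$ whose hitting time from each state, averaged over the set, is at most $1/q$. We need one set that works for all states at once. The basic step below is related to randomly pivoted Cholesky factorization \cite{chen}, with the maximum principle taking the place of positive semidefiniteness.

Define the killed resolvent
\[
R_q^A(i,j)=E_i\int_0^{T_A}e^{-qt}\,1\{Z_t=j\}\,dt ,
\]
so that $r_A=R_1^A\one$.

\begin{lemma}\label{lem:select}
For every $q\ge1$ and $\delta>0$, there is a set $A$ with $|A|\le32\,\tr R_q/\delta$ and $R_q^A\one\le\delta\one$.
\end{lemma}

\begin{IEEEproof}
Drop the index $q$. Put $\omega_j=R(j,j)>0$ and $\omega(U)=\sum_{j\in U}\omega_j$. The matrix $R^A$ decreases entrywise as $A$ grows. The strong Markov property gives three further facts:
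\begin{itemize}
\item[(a)] $R^A(i,j)\le R^A(j,j)\le\omega_j$.
\item[(b)] For $z\notin A$, $R^{A\cup\{z\}}(i,j)=R^A(i,j)-R^A(i,z)R^A(z,j)/R^A(z,z)$.
\item[(c)] If $u\ge0$ and $R^A\one_B\le u$ on $B$, then $R^A\one_B\le u$ everywhere.
\end{itemize}

\emph{Adding one averager.} Fix a nonempty set $U$, and let $D=\omega(U)$ and $f=R^A\one_U$. Add to $A$ a point $z\in U$ drawn with probability $\omega_z/D$. By (a) and (b), $f(i)$ decreases by at least $R^A(i,z)f(z)/\omega_z$. (If $z\in A$, this quantity is zero.) By (c), $R^A\one_{U\cap\{f\le u\}}\le u$ everywhere. The expected decrease of $f(i)$ is therefore at least
\begin{equation}\label{eq:drop}
\frac1D\sum_{z\in U}R^A(i,z)f(z)
=\frac1D\int_0^\infty\big(R^A\one_{U\cap\{f>u\}}\big)(i)\,du
\ge\frac1D\int_0^{f(i)}(f(i)-u)\,du=\frac{f(i)^2}{2D}.
\end{equation}

\emph{One round.} Let $\mu=D^{-1}\sum_{i\in U}\omega_if(i)$. By (a), $\mu\le D$. By (\ref{eq:drop}) and Jensen's inequality, some choice of $z$ decreases $\mu$ by at least $\mu^2/(2D)$. Unless $\mu$ reaches zero, this increases $1/\mu$ by at least $1/(2D)$. After $k$ such additions, $\mu\le2D/(k+2)$.

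Given $\eta>0$, at most $\lfloor8D/\eta\rfloor$ additions thus bring $\mu$ to $\eta/4$ or less. At that point put $U'=\{i\in U:f(i)>\eta\}$. Markov's inequality and (c) give
\[
\omega(U')\le\omega(U)/4,\qquad R^A\one_{U\setminus U'}\le\eta\one .
\]

\emph{Iteration.} Start with $A=\emptyset$ and $U_0=[n]$. In round $t=0,1,\dots$, use $U=U_t$ and $\eta=\eta_t=2^{-t-1}\delta$, and set $U_{t+1}=U'$. Then $\omega(U_t)\le4^{-t}\tr R$. The sets shrink strictly, so $U_t$ is empty after at most $n$ rounds. The sets $U_t\setminus U_{t+1}$ partition $[n]$, and later additions only decrease $R^A$. The final set therefore satisfies $R^A\one\le\sum_t\eta_t\one\le\delta\one$. Its size is at most $\sum_t8\cdot4^{-t}\tr R/\eta_t\le32\,\tr R/\delta$.
\end{IEEEproof}

The main result now follows.

\begin{theorem}\label{th:upper}
For every ergodic network and $0<\epsilon\le1$,
\[
m^*(\epsilon)\le\frac{32(1+2\ln n)}{\epsilon}\qquad\text{and}\qquad m^*(\epsilon)\le64\,\Phi(1/\epsilon).
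\]
If the network is also reversible, then $m^*(\epsilon)\le256\,\epsilon^{-1}\ln(1+\epsilon n)$.
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lem:select}, with $q=1$ and $\delta=\epsilon$, gives a set of size at most $32\,\tr Q/\epsilon$ with $\max_ir_A(i)\le\epsilon$. Lemma \ref{lem:var} and Theorem \ref{th:trace} then give the first bound.

For the second, take $q=1/\epsilon$ and $\delta=1/(2q)$, so that $|A|\le64\,\Phi(q)$. The resolvent identity $R_1^A=R_q^A+(q-1)R_q^AR_1^A$ shows that $\rho=\max_ir_A(i)$ satisfies $\rho\le1/(2q)+\rho/2$. Thus $\V(A)\le\rho\le\epsilon$. The reversible bound follows from the second bound and Theorem \ref{th:trace}.
\end{IEEEproof}

Three consequences of the analysis deserve mention.

\noindent\emph{Remark 1:} The placement can be found with polynomially many arithmetic operations, since $Q$ comes from linear systems in at most $n^2$ unknowns and Lemma \ref{lem:select} is a greedy procedure. A simpler rule works on average. Draw $m$ agents independently with probabilities $Q_{ii}/\tr Q$, and make them averagers. By (\ref{eq:drop}) with $U=[n]$ and $q=1$, each draw increases $1/E(r_A(i))$ by at least $1/(2\tr Q)$. By (\ref{eq:var}), for each fixed $\x$ the mean square error, averaged over the placement, is at most
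\[
\frac{2\tr Q}{m+2\tr Q}\,\Var_\pi(\x).
\]

\noindent\emph{Remark 2:} Suppose that the initial opinions are i.i.d.\ with variance $v$, and that the network is to estimate their expectation. The mean square error is $v\,E\|w\|_2^2\le v(\|\pi\|_2^2+\V(A))$. A sequence of pure averaging networks is wise in the sense of \cite{golub} when $\max_i\pi_i\to0$, or equivalently $\|\pi\|_2\to0$. Every such sequence stays wise with only $m_n$ well-placed averagers, provided that $m_n/\ln n\to\infty$.

\noindent\emph{Remark 3:} Consider the pure copier model with nonconstant binary initial opinions, which is the synchronous voter model. Conditioning on the selections of the agents outside $A$, and taking expectations, replaces the rows of each $W_k$ indexed by $A$ with their means. The conditional expectation of the winning opinion is thus the averager-copier consensus value. Hence, if the selections of the agents in $A$ are redrawn, the correlation between the old and new winners is at most $\V(A)$. Every ergodic voter model therefore has $O(\epsilon^{-1}\log n)$ agents whose resampling brings this correlation to $\epsilon$ or less.

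\smallskip
For networks in which all agents look alike, the bound in terms of $\Phi$ is tight.

\begin{theorem}\label{th:trans}
If the network is ergodic and vertex-transitive, then for every $A$ and $q\ge1$,
\begin{equation}\label{eq:lower}
\V(A)\ge\frac1q\Big(1-\frac{|A|}{\Phi(q)}\Big).
\end{equation}
In particular $\V(A)\ge1-|A|/\tr Q$, and for $0<\epsilon\le1/2$,
\[
\tfrac14\,\Phi(1/\epsilon)\le m^*(\epsilon)\le64\,\Phi(1/\epsilon).
\]
\end{theorem}

\begin{IEEEproof}
The matrix $R_q$ inherits the symmetries of $G$. Its diagonal entries therefore equal $\tr R_q/n$, and its column sums equal its common row sum $1/q$. For each agent $a$,
\[
\frac1n\sum_iE_i\big(e^{-qT_{\{a\}}}\big)=\frac1n\sum_i\frac{R_q(i,a)}{R_q(a,a)}=\frac1{\Phi(q)}.
\]
By (\ref{eq:rep}), $r_A(i)\ge q^{-1}(1-E_ie^{-qT_A})$. Also $e^{-qT_A}\le\sum_{a\in A}e^{-qT_{\{a\}}}$. Averaging over $i$ and applying Lemma \ref{lem:var} gives (\ref{eq:lower}).

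If $\V(A)\le\epsilon$, then (\ref{eq:lower}) with $q=1/(2\epsilon)$ gives $|A|\ge\Phi(q)/2$. Since $\tr R_q$ decreases in $q$, we have $\Phi(q)\ge\Phi(2q)/2$, which proves the lower bound on $m^*(\epsilon)$. The upper bound is part of Theorem \ref{th:upper}.
\end{IEEEproof}

Finally, the bounds are evaluated on the torus $\mathbb Z_N^d$, which has $n=N^d$ agents. The weights are the lazy nearest-neighbor ones: $g_{ii}=1/2$, and $g_{ij}=1/(4d)$ for each of the $2d$ neighbors $j$ of $i$. The symbol $\asymp$ denotes equality up to positive factors that depend only on $d$.

\begin{theorem}\label{th:tori}
Fix $d$, and let $N$ be sufficiently large. For $n^{-1/2}\le\epsilon\le1/2$, the torus satisfies
\[
\epsilon\,m^*(\epsilon)\asymp\tr Q\asymp
\begin{cases}\ln n,&d=1,\\ \ln\ln n,&d=2,\\ 1,&d\ge3.\end{cases}
\]
For $d=1$ and all $0<\epsilon\le1/2$, we have $m^*(\epsilon)\asymp\epsilon^{-1}\ln(1+\epsilon n)$.
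\end{theorem}

\begin{IEEEproof}
For $\xi\in\mathbb Z_N^d$, let $\chi_\xi$ be the corresponding character, and let $|\xi|$ be the Euclidean distance from $\xi$ to $0$ on the torus. Then $\widehat G=G$ and $G\chi_\xi=(1-\gamma_\xi)\chi_\xi$, where $0\le\gamma_\xi\le1$ and $\gamma_\xi\asymp|\xi|^2/N^2$. For $\xi\ne0$, put
\[
\Delta_\zeta=1-(1-\gamma_{\xi-\zeta})(1-\gamma_\zeta)>0,\qquad
F(a,b)=\sum_\zeta\frac{\chi_{\xi-\zeta}(a)\chi_\zeta(b)}{\Delta_\zeta}.
\]
Then $((I-G\otimes G)F)(a,b)=n\chi_\xi(a)1\{a=b\}$, so $F$ is harmonic off the diagonal. On the diagonal it equals $\chi_\xi(a)\sum_\zeta\Delta_\zeta^{-1}$, and its average over $b$ is $\chi_\xi(a)/\gamma_\xi$. Optional stopping therefore gives
\[
Q\chi_\xi=\beta_\xi^{-1}\chi_\xi,\qquad\beta_\xi=\gamma_\xi\sum_\zeta\Delta_\zeta^{-1}.
\]
The number $\Delta_\zeta$ lies between the maximum and the sum of $\gamma_{\xi-\zeta}$ and $\gamma_\zeta$. By the triangle inequality, $\Delta_\zeta\asymp(|\xi|^2+|\zeta|^2)/N^2$. Hence
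\[
\beta_\xi\asymp\sum_\zeta\frac{|\xi|^2}{|\xi|^2+|\zeta|^2}\asymp
\begin{cases}|\xi|,&d=1,\\ |\xi|^2\ln(2N/|\xi|),&d=2,\\ |\xi|^2N^{d-2},&d\ge3,\end{cases}
\qquad\text{and}\qquad
\tr R_q=\frac1q+\sum_{\xi\ne0}\frac1{q-1+\beta_\xi}.
\]

Divide the frequencies into shells $2^{-j-1}N<|\xi|\le2^{-j}N$, for $1\le j\le\log_2N$. Shell $j$ has $\asymp(2^{-j}N)^d$ points. Its contribution to $\sum_\xi\beta_\xi^{-1}$ is of order $1$ for $d=1$, of order $1/j$ for $d=2$, and of order $2^{-j(d-2)}$ for $d\ge3$. The frequencies with $|\xi|>N/2$ contribute $O(1)$. Summation gives the stated orders of $\tr Q$.

In each case, the shells with $j\le\frac12\log_2N$ already contribute a fixed fraction of $\tr Q$. On these shells, $\beta_\xi$ is at least a constant multiple of $\sqrt n$. Thus $\tr R_q\asymp\tr Q$ for $1\le q\le\sqrt n$. For $d=1$ and every $q\ge2$, we also have $\tr R_q\asymp\sum_{0\le j\le n/2}(q+j)^{-1}\asymp\ln(1+n/q)$. Both claims now follow from Theorem \ref{th:trans} with $q=1/\epsilon$.
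\end{IEEEproof}

Up to a constant factor, then, no ergodic network needs more averagers than the ring when $n^{-1/2}\le\epsilon\le1/2$. Among reversible ergodic networks, the same holds for every $0<\epsilon\le1/2$. We have not determined whether the refined factor $\ln(1+\epsilon n)$ remains valid without reversibility.

\end{document}
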